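\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\defend}{\hfill$\blacktriangleleft$}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{Exact Asymptotic Error of Private Averaging with the Symmetric alpha-Stable Mechanism at Bounded Privacy Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clients who do not trust a server can protect their data by adding noise before sending it. Zawacki and Abed proposed Symmetric alpha-Stable (SaS) noise for this purpose, since it gives pure differential privacy and is closed under convolution. The average of $n$ such reports, however, has error of order $n^{1/\alpha-1}$ and infinite variance. We determine how far any processing of the reports can improve on this. For fixed $\alpha\in[1,2)$ and client values in a bounded interval, we find the minimax mean squared error for their average up to a factor $1+o(1)$ as $n\to\infty$, uniformly over any bounded range of privacy budgets. At a fixed budget and noise scale $\gamma$, it is asymptotic to an explicit constant times $\gamma^2n^{-1}(\ln n/\ln\ln n)^{(\alpha-1)(2-\alpha)/\alpha}$ for $\alpha>1$, and to $4\pi^{-2}\gamma^2n^{-1}\ln\ln n$ for Cauchy noise. For polynomially small budgets, the normalized error steps through the Bhattacharyya bounds of the noise, and we determine every transition.

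\medskip
Tags: Differential Privacy, Stable Distributions, Minimax Estimation, Deconvolution, Federated Learning
\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}
Many services need an average over their users and have no need for the individual records. Differential privacy \cite{dwork06} limits what a released value reveals about any one record. In its local form \cite{kasiviswanathan11}, each client randomizes its own data, so the server does not have to be trusted.

For example, a utility company may want the mean daily consumption of $n$ households. Each meter sends its reading plus noise, and the company combines the reports. Processing the reports cannot weaken the privacy guarantee, so the company is free to use whichever rule is most accurate.

Zawacki and Abed \cite{zawacki23,zawacki25} proved that Symmetric alpha-Stable (SaS) noise with $\alpha\in[1,2)$ gives pure differential privacy. They recommend it for local privacy because sums of stable variables are stable. With noise scale $\gamma$ and $\alpha>1$, their distortion formula shows that the average of the reports has mean absolute error
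\begin{equation}
\label{eqn:baseline}
\frac{2\gamma}{\pi}\,\Gamma\Big(1-\frac1\alpha\Big)\,n^{1/\alpha-1}.
\end{equation}
Its mean squared error is infinite, and for $\alpha=1$ averaging gains nothing. They leave other estimators, such as the median, to future work. The difficulty is that the clients hold different values. A robust location estimator then targets a feature of a mixture density, which need not be the average of those values.

The closest general results are those of Donoho and Liu \cite{donoho91} and Polyanskiy and Wu \cite{polyanskiy19}. They express the minimax risk of a linear functional, up to constant factors, through a modulus of continuity, and \cite{polyanskiy19} shows that averages of transformed observations suffice. Moments and other linear functionals in deconvolution are studied in \cite{hall08,pensky17}. Calmon et al.\ \cite{calmon25} debias private statistics for Laplace noise and for noise with enough moments. Duchi, Jordan and Wainwright \cite{duchi18} optimize over the local mechanism, whereas here the mechanism is given. To our knowledge, none of these works evaluates the risk for stable noise.

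We make two contributions, both for fixed $\alpha\in[1,2)$, values in a bounded interval, a bounded budget $\varepsilon$, and $n\to\infty$. The first concerns $\varepsilon=n^{-o(1)}$. We construct an explicit aggregator and prove a lower bound for all aggregators that matches it, constant included, in both squared and absolute error (Theorem \ref{thm:slow}). For fixed $\varepsilon$, the optimal mean squared error is asymptotic to
\begin{equation}
\label{eqn:headline}
\frac{4\gamma^2}{\pi^2}\frac{\ln\ln n}{n}\quad(\alpha=1),\qquad
\frac{M_\alpha\gamma^2}{n}\Big(\frac{\ln n}{\ln\ln n}\Big)^{(\alpha-1)(2-\alpha)/\alpha}\quad(1<\alpha<2),
\end{equation}
with $M_\alpha$ given in (\ref{eqn:M}). The absolute error improves on (\ref{eqn:baseline}) by a power of $n$. The second contribution is a single asymptotically exact formula for the mean squared error, valid uniformly over $0<\varepsilon\le\varepsilon_0$ (Theorem \ref{thm:all}). It is written in terms of the Bhattacharyya bounds of the noise, whose exact growth we also find (Theorem \ref{thm:growth}).

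Section \ref{sec:background} fixes the model and recalls two classical benchmarks. Section \ref{sec:aggregator} constructs the aggregator, and Section \ref{sec:lower} constructs datasets that are hard for every aggregator. Section \ref{sec:error} derives the error formulas, and Section \ref{sec:conclusion} discusses what remains open.

\section{BACKGROUND}
\label{sec:background}
Throughout, $\alpha\in[1,2)$ is fixed. We write $\hat f(t)=\int e^{ity}f(y)dy$, and $p$ denotes the SaS density with $\hat p(t)=W(t):=e^{-|t|^\alpha}$. The symbol $\sim$ means that a ratio tends to $1$.

\subsection{The Local SaS Mechanism}
\begin{definition}
\label{def:mech}
(Local SaS Mechanism) Client $i\in\{1,\dots,n\}$ holds a value $x_i\in[-\Delta/2,\Delta/2]$ and reports $Z_i=x_i+\gamma Y_i$, where the $Y_i$ are independent with density $p$. With $b:=\Delta/(2\gamma)$, the privacy budget of a report is
\begin{equation}
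\varepsilon:=\sup_{y\in\R}\ \sup_{|x|,|x'|\le b}\ \ln\frac{p(y-x)}{p(y-x')}.
\end{equation}
This is the least $\varepsilon$ for which the report is $\varepsilon$-locally differentially private. \defend
\end{definition}

\begin{definition}
(Minimax Error) An aggregator $\mathcal A$ is any measurable, possibly randomized, function of the reports. With $\bar x=\frac1n\sum_ix_i$ and $q\in\{1,2\}$, let
\begin{equation}
E_q:=\inf_{\mathcal A}\ \sup_{x_1,\dots,x_n}\ \E\,|\mathcal A(Z_1,\dots,Z_n)-\bar x|^q .
\end{equation}
We write $m_1=\sqrt{2/\pi}$ and $m_2=1$ for the absolute moments of a standard Gaussian. \defend
\end{definition}

\begin{lemma}
\label{lem:tails}
(Tails of the SaS Density) The density $p$ is even, smooth and positive, and
\begin{equation}
p(y)\sim c_\alpha|y|^{-1-\alpha}\ \text{ as }|y|\to\infty,\qquad c_\alpha:=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi}.
\end{equation}
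For every $j\ge1$, the ratio $p^{(j)}/p$ is bounded.
\end{lemma}
\begin{proof}
The first statement is classical \cite{bergstrom52,nolan20}. For $y>0$ we have $p^{(j)}(y)=\pi^{-1}\mathrm{Re}\int_0^\infty(it)^je^{ity}e^{-t^\alpha}dt$. Rotate the path to the ray $\arg t=\pi/4$, where $|e^{-t^\alpha}-1|\le|t|^\alpha$. Replacing $e^{-t^\alpha}$ by $1$ gives the purely imaginary integral $(d/dy)^j(i/y)$, at a cost of $O(y^{-1-\alpha-j})$.
\end{proof}

Since $p'/p$ is bounded and not identically zero, $\varepsilon$ is comparable to $b$ when $b$ is bounded. Also, $\varepsilon\ge\ln(p(0)/p(2b))\to\infty$ as $b\to\infty$. We always assume $\varepsilon\le\varepsilon_0$ for an arbitrary constant $\varepsilon_0$, so that $b\le b_0$ for a constant $b_0$. The value of $b$ may depend on $n$.

In all proofs we rescale to $\gamma=1$, so that $x_i\in[-b,b]$. Positive constants $c,C$ may depend on $\alpha$, $b_0$ and other fixed parameters, but not on $n$, $b$ or the degree $N$ used below.

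We use the following consequence of Lemma \ref{lem:tails} in both the upper and the lower bound. Uniformly over probability measures $\mu$ on $[-b_0,b_0]$, for $y\ne0$ and $R\ge1$,
\begin{equation}
\label{eqn:scaled}
\frac{c}{(1+|y|)^{1+\alpha}}\le R^{1+\alpha}(\mu*p)(Ry)\le\frac{C}{|y|^{1+\alpha}},\qquad
\lim_{R\to\infty}R^{1+\alpha}(\mu*p)(Ry)=\frac{c_\alpha}{|y|^{1+\alpha}}.
\end{equation}

\subsection{Two Classical Benchmarks}
\begin{definition}
\label{def:bhat}
(Bhattacharyya Bounds \cite{bhattacharyya46}) Let $k$ be odd. For odd $j,l\le k$, put $\psi_j=-p^{(j)}/(j!\,p)$ and $I_{jl}=\int\psi_j\psi_l\,p$. Let $\Sigma=I^{-1}$, and define
\begin{equation}
B_k:=\Sigma_{11},\qquad A_k:=\Sigma_{kk},\qquad B_{-1}:=0.
\end{equation}
The matrix $I$ is invertible because the functions $t^jW(t)$ are linearly independent. \defend
\end{definition}

For odd $g\in L^2(p)$, the function $(g*p)(x)=\E g(x+Y)$ is odd and smooth by Lemma \ref{lem:tails}. Its Taylor coefficient of odd order $j$ is $\int g\psi_jp$. Hence the bounded odd functions $g_j:=\sum_l\Sigma_{jl}\psi_l$ satisfy
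\begin{equation}
\label{eqn:dual}
(g_j*p)(x)=x^j+O(|x|^{k+2}),\qquad \int g_jg_l\,p=\Sigma_{jl}.
\end{equation}
The Schur complement formula gives
\begin{equation}
\label{eqn:schur}
B_k-B_{k-2}=\Sigma_{1k}^2/A_k .
\end{equation}

\begin{definition}
(Bounded Normal Mean) Let $\rho(\lambda)$ be the minimax mean squared error for estimating $h\in[-\lambda,\lambda]$ from one observation with law $\mathcal N(h,1)$. \defend
\end{definition}

We use the following standard facts \cite{casella81,donoho90,vaart98}. The function $\rho$ is continuous and increases from $\rho(0)=0$ to $\rho(\infty)=1$, with $\rho(\lambda)\sim\lambda^2$ as $\lambda\to0$. For finite $\lambda$, it equals the largest Bayes risk of a prior on $[-\lambda,\lambda]$, and it is attained by a bounded continuous estimator. Finally, consider estimating one coordinate of an unconstrained Gaussian mean under the loss $|\cdot|^q$. The supremum of the Bayes risks of compactly supported priors is $m_qs^q$, where $s^2$ is the variance of that coordinate of the observation.

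\section{The Debiased Truncation Aggregator}
\label{sec:aggregator}
Discarding reports larger than $R$ reduces the variance to order $R^{2-\alpha}$, but the bias decays only as a power of $R$. In this section we modify truncation so that its bias vanishes to order $N$ at the origin, with almost no change in variance. The threshold and variance that go with order $N$ are
\begin{equation}
\label{eqn:RV}
R(N):=\begin{cases}\dfrac{\alpha}{\alpha-1}\,\kappa^{-1/\alpha}N^{1-1/\alpha},&\alpha>1,\\[2mm] \dfrac2\pi\ln N,&\alpha=1,\end{cases}
\qquad V(N):=\frac{2c_\alpha}{2-\alpha}R(N)^{2-\alpha},
\end{equation}
where $\kappa:=\int_0^1s^{\alpha-1}(1-s^2)^{-1/2}ds$. These formulas are used for all real arguments greater than $1$. In the constructions, $N$ is a large multiple of $4$ and $R=R(N)$.

\subsection{A Phase Adapted to the Noise}
Let $a:=(\kappa N)^{1/\alpha}$. The measure $\omega(ds):=\frac\alpha\kappa s^{\alpha-1}ds$ on $[0,a]$ has mass $N$. Define an even function $U$ and an odd function $\theta$ by
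\begin{equation}
U(t):=\int\arcosh\big(\max\{1,t/s\}\big)\,\omega(ds),\qquad
\theta(t):=\int\arcsin\big(\min\{1,t/s\}\big)\,\omega(ds),\qquad t\ge0 .
\end{equation}
These objects come from polynomial approximation with the weight $W$ \cite{saff97,lubinsky07}. There $a$ is the Mhaskar--Rakhmanov--Saff number, $\theta'/\pi$ is a rescaled Ullman density, and $R$ has the order of the Markov--Bernstein factor. We derive the properties that we need.

\begin{lemma}
\label{lem:phase}
(Properties of the Phase)
\begin{enumerate}
\item[(i)] $U(t)=|t|^\alpha$ on $[-a,a]$. On all of $\R$, the function $U$ is $CR$-Lipschitz, $0\le U(t)\le|t|^\alpha$, and $e^{U(t)}\le(6\max\{1,|t|/a\})^N$.
\item[(ii)] $\theta$ is concave on $[0,\infty)$. It increases strictly from $0$ to $N\pi/2$ on $[0,a]$ and is constant afterwards.
\item[(iii)] For every real $\tau$, $\theta(\tau/R)\to\tau$ as $N\to\infty$, and $|\theta(\tau/R)|\le C\max\{|\tau|^{3/4},|\tau|\}$.
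\end{enumerate}
\end{lemma}
\begin{proof}
For $t>0$ we have $U'(t)=\int_{s<t}(t^2-s^2)^{-1/2}\omega(ds)$. This equals $\alpha t^{\alpha-1}$ for $t\le a$ and decreases afterwards, and $\alpha a^{\alpha-1}\le CR$. The integrand defining $U$ is at most $\ln(2\max\{t,a\}/s)$, and $\int\ln(a/s)\,\omega(ds)=N/\alpha\le N$. Since $2e<6$, this proves (i).

For $0<t<a$, the substitution $u^2=s^2-t^2$ gives
\begin{equation}
\theta'(t)=\int_{s>t}\frac{\omega(ds)}{\sqrt{s^2-t^2}}=\frac\alpha\kappa\int_0^{\sqrt{a^2-t^2}}(u^2+t^2)^{\alpha/2-1}du .
\end{equation}
This is positive and decreasing in $t$, which proves (ii).

If $\alpha>1$, then $\theta'(t)/R$ depends only on $t/a$ and increases to $1$ as $t/a\downarrow0$. This gives (iii). If $\alpha=1$, then $a=\pi N/2$ and $\theta'(t)=\frac2\pi\arcosh(a/t)$. For $0<\tau\le aR$, integration gives
\begin{equation}
\theta(\tau/R)=\tau\,\frac{\ln N+\ln R+\ln(1/\tau)+O(1)}{\ln N}.
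\end{equation}
This gives the limit, and the bound for $\tau\le1$. The bound for $\tau>1$ follows from concavity.
\end{proof}

\subsection{The Aggregator}
\begin{definition}
\label{def:agg}
(Debiased Truncation) Let
\begin{equation}
K_N(y):=\frac1\pi\int_{-a}^a\frac{\sin\theta(t)\,\sin(ty)}{t^2}\,dt .
\end{equation}
Given $\delta\in(0,1)$, let $N'$ be the least multiple of $4$ with $R(N')\ge(1+\delta)R(N)$, and put
\begin{equation}
G_N:=\frac{(1+\delta)K_N-K_{N'}}{\delta}.
\end{equation}
The debiased truncation aggregator returns $\frac\gamma n\sum_iG_N(Z_i/\gamma)$. \defend
\end{definition}

Each client can compute its own term, so the server only needs their sum.

\begin{lemma}
\label{lem:var}
(Variance) For fixed $\delta$ there is $w_\delta\in[1,1+\delta]$ such that, uniformly in $|x|\le b_0$ as $N\to\infty$,
\begin{equation}
\E\,G_N(x+Y)^2\sim w_\delta V(N),\qquad \E\,|G_N(x+Y)|^3\le CR^{3-\alpha}.
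\end{equation}
\end{lemma}
\begin{proof}
Since $\sin\theta$ vanishes outside $[-a,a]$,
\begin{equation}
\label{eqn:Kscaled}
\frac{K_N(Ry)}{R}=\frac1\pi\int_\R\frac{\sin\theta(\tau/R)\,\sin(\tau y)}{\tau^2}\,d\tau .
\end{equation}
By Lemma \ref{lem:phase}(iii), the integrand is bounded in absolute value by $C\tau^{-2}\min\{1,|\tau|^{3/4}\}\min\{1,|\tau y|\}$. The integral of this bound is at most $C\Phi(y)$, where $\Phi(y)=|y|\ln(e/|y|)$ for $|y|\le1$ and $\Phi(y)=|y|^{1/4}$ otherwise. By dominated convergence, (\ref{eqn:Kscaled}) tends locally uniformly to
\[
\frac1\pi\int_\R\frac{\sin\tau\,\sin(\tau y)}{\tau^2}d\tau=\sgn(y)\min\{|y|,1\}.
\]
As $R(N')/R\to1+\delta$, the function $G_N(Ry)/R$ is bounded by $C\Phi(y)$ and converges to an odd function $G$. This limit equals $y$ on $[0,1]$, falls linearly to $0$ on $[1,1+\delta]$, and vanishes afterwards.

Both $\Phi^2|y|^{-1-\alpha}$ and $\Phi^3|y|^{-1-\alpha}$ are integrable because $1\le\alpha<2$. So (\ref{eqn:scaled}) gives the bound on the third moment, and
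\[
R^{\alpha-2}\,\E\,G_N(x+Y)^2\to c_\alpha\int G(y)^2|y|^{-1-\alpha}dy .
\]
The right side lies between $2c_\alpha/(2-\alpha)$ and $(1+\delta)^{2-\alpha}\le1+\delta$ times this value.
\end{proof}

\begin{lemma}
\label{lem:bias}
(Bias) For $|x|\le N$,
\begin{equation}
\label{eqn:bias}
|(K_N*p)(x)-x|\le(ea|x|/N)^N .
\end{equation}
If $\alpha=1$, $|x|\le b\le b_0$ and $N$ is large, the left side is also at most $(e+1/b)^{-cN}$.
\end{lemma}
\begin{proof}
Let $J(w)=w+\sqrt{w^2-1}$ be the branch on $\mathbb C\setminus[-1,1]$ with $|J|>1$. With principal roots and logarithms, define
\[
\Psi(z):=z^N\exp\int\ln\frac{1+\sqrt{1-s^2/z^2}}{s}\,\omega(ds).
\]
This function is analytic and has no zeros on $\mathbb C\setminus[-a,a]$. It is even, and $\Psi(\bar z)=\overline{\Psi(z)}$. In the upper half-plane it equals $\exp\int\ln J(z/s)\,\omega(ds)$, and it extends continuously to the real axis by dominated convergence.

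For $t\ge0$, the boundary value of $\ln J(t/s)$ from above is $\arcosh(t/s)$ when $s<t$, and $i(\pi/2-\arcsin(t/s))$ when $s\ge t$. Since $4$ divides $N$, Lemma \ref{lem:phase}(i) and the symmetries of $\Psi$ give
\begin{equation}
\label{eqn:boundary}
1/\Psi(t\pm i0)=W(t)e^{\pm i\theta(t)},\qquad |t|\le a .
\end{equation}
From $w=(J+1/J)/2$ we get $\ln|J(w)|\ge\arsinh|\mathrm{Im}\,w|$, and therefore
\begin{equation}
\label{eqn:Psilow}
\ln|\Psi(z)|\ge\int\arsinh(|\mathrm{Im}\,z|/s)\,\omega(ds).
\end{equation}

Integrate $\sin(xz)/(z^2\Psi(z))$ counterclockwise around the strip $|\mathrm{Im}\,z|\le u$, where $u>0$. The integrand is $O(|z|^{-2})$ at infinity in the strip, so the contour can be collapsed onto $[-a,a]$. A small circle about the origin contributes $2\pi ix$ in the limit, because $\Psi\to1$ there from both sides. By (\ref{eqn:boundary}),
\begin{equation}
\label{eqn:contour}
\frac1{2\pi i}\oint\frac{\sin(xz)}{z^2\Psi(z)}dz=x-\frac1\pi\int_{-a}^a\frac{\sin\theta(t)\,W(t)\sin(tx)}{t^2}dt=x-(K_N*p)(x).
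\end{equation}
The last step uses $\E\sin(t(x+Y))=W(t)\sin(tx)$. Fubini's theorem applies by the absolute bound on the integrand of (\ref{eqn:Kscaled}). Estimating (\ref{eqn:contour}) on the two horizontal lines with (\ref{eqn:Psilow}) yields
\begin{equation}
\label{eqn:biasu}
|(K_N*p)(x)-x|\le\frac1u\exp\Big(u|x|-\int\arsinh(u/s)\,\omega(ds)\Big).
\end{equation}
The integral is at least $N\ln(u/a)$. For $x\ne0$, the choice $u=N/|x|$ proves (\ref{eqn:bias}), and $x=0$ follows from oddness.

For $\alpha=1$, take instead $u=\eta a$ with $0<\eta<1$. The integral becomes $N\int_0^1\arsinh(\eta/s)ds\ge\frac12N\eta\ln(1/\eta)$, while $u|x|\le\frac\pi2N\eta b_0$. For a small fixed $\eta$, (\ref{eqn:biasu}) is therefore at most $e^{-cN}$. This proves the second claim for $b$ bounded below. For small $b$ it follows from (\ref{eqn:bias}), whose right side is at most $(e\pi b/2)^N$.
\end{proof}

\section{Hard Datasets for the SaS Mechanism}
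\label{sec:lower}
For the lower bound we draw the client values at random. We then perturb their law so that its mean moves while the law of the reports barely changes. The first lemma is the usual local asymptotic normality argument of H\'ajek and Le Cam \cite{vaart98}, in a form that allows the perturbations to depend on $n$.

\begin{lemma}
\label{lem:lan}
(Reduction to a Gaussian Problem) Let $\Pi$ be a fixed, compactly supported prior on a finite-dimensional vector $h=(h_j)$. For each $n$, let $\mu$ be a probability measure on $[-b,b]$, and let the $\sigma_j$ be signed measures of mass zero on $[-b,b]$. Assume the following as $n\to\infty$.
\begin{enumerate}
\item[(i)] For large $n$ and all $h$ in the support of $\Pi$, the measure $\mu_h:=\mu+n^{-1/2}\sum_jh_j\sigma_j$ is nonnegative and has mean $h_1\sqrt{v/n}$, where $v=v_n>0$ and $b^2=o(v)$.
\item[(ii)] The functions $s_j:=(\sigma_j*p)/(\mu*p)$ are uniformly $o(\sqrt n)$, and their Gram matrix in $L^2(\mu*p)$ converges to a positive definite matrix $I$.
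\end{enumerate}
Then, for $\gamma=1$, $\liminf(n/v)^{q/2}E_q$ is at least the Bayes risk under $\Pi$ for estimating $h_1$, with loss $|\cdot|^q$, from an observation with law $\mathcal N(h,I^{-1})$.
\end{lemma}
\begin{proof}
Draw $h$ from $\Pi$, and then draw the $x_i$ independently from $\mu_h$. Given $h$, the reports are independent, with likelihood ratio $L_n(h)=\prod_i(1+n^{-1/2}h\cdot s(Z_i))$ relative to $h=0$.

Under $h=0$, the vector $\xi_n=n^{-1/2}\sum_is(Z_i)$ converges in law to $\mathcal N(0,I)$ by Lindeberg's theorem. The matrix $\frac1n\sum_is(Z_i)s(Z_i)^T$ converges to $I$ in probability, since (ii) makes the variances of its entries $o(1)$. Expanding the logarithm gives
\[
L_n(h)=\exp\big(h\cdot\xi_n-h^TIh/2+o_P(1)\big),
\]
uniformly on the support of $\Pi$. Every estimator of $h_1$ has Bayes risk at least $\E_0\inf_w\int|w-h_1|^qL_n(h)\,\Pi(dh)$. The variable inside this expectation is nonnegative and converges in law to its counterpart in the Gaussian problem. By Fatou's lemma, the lower limit of the expectation is at least the Gaussian Bayes risk.

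Finally, $\sqrt{n/v}\,\bar x-h_1$ has $L^2$ norm at most $b/\sqrt v=o(1)$. Applying the bound to $\sqrt{n/v}\,\mathcal A$ and using Minkowski's inequality completes the proof.
\end{proof}

The Fourier transform of our perturbation will contain a polynomial that imitates a sine wave near the origin and grows no faster than $1/W$. We obtain it by placing zeros at quantiles of the Ullman density, a standard device in weighted approximation \cite{saff97}.

\begin{lemma}
\label{lem:sine}
(A Polynomial Sine Wave) Define $0=t_0<t_1<\dots<t_{N/2}=a$ by $\theta(t_j)=j\pi$, and put $\tau_j=Rt_j$. Then $\tau_j\ge j\tau_1$, and $\tau_j\to j\pi$ for each fixed $j$. For all real $\tau$,
\begin{equation}
\label{eqn:sine}
\prod_{j=1}^{N/2}\big|1-\tau^2/\tau_j^2\big|\le C(1+|\tau|)\,e^{U(\tau/R)} .
\end{equation}
\end{lemma}
\begin{proof}
The first two claims follow from Lemma \ref{lem:phase}(ii) and (iii). Let $t=\tau/R>0$ and $\ell(s)=\ln|1-t^2/s^2|$. The classical formula for the potential of the arcsine law \cite{saff97} reads
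\[
\frac1\pi\int_0^r\frac{\ell(s)}{\sqrt{r^2-s^2}}ds=\arcosh\big(\max\{1,t/r\}\big).
\]
Integrating against $\omega(dr)$ gives $U(t)=\frac1\pi\int_0^a\ell\,d\theta$. Each cell $[t_j,t_{j+1}]$ has mass one under $d\theta/\pi$. The function $\ell$ decreases on $(0,t)$, and it is increasing and negative on $(t,\infty)$.

For $t_j\le t$, bound $\ell(t_j)$ by the integral over the cell to its left. If $t\ge a$, this already gives $\sum_{j\ge1}\ell(t_j)\le U(t)$. Otherwise let $t\in[t_i,t_{i+1})$. For $t<t_j<a$, bound $\ell(t_j)$ by the integral over the cell to its right, and use $\ell(a)\le0$. Every cell but one is used once, so
\begin{equation}
\label{eqn:cell}
\sum_{j\ge1}\ell(t_j)\le U(t)-\frac1\pi\int_{t_i}^{t_{i+1}}\ell\,d\theta .
\end{equation}
Put $u=\theta(s)/\pi$ and $u_0=\theta(t)/\pi$. By concavity, $u_0/u$ lies between $1$ and $t/s$. On the missing cell we thus have $|1-t^2/s^2|\ge|1-u_0/u|\ge|u-u_0|/(i+1)$. The right side of (\ref{eqn:cell}) is at most
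\[
U(t)+\ln(i+1)-\int_i^{i+1}\ln|u-u_0|\,du\le U(t)+\ln\big(2e(i+1)\big).
\]
Since $i\le u_0\le C(1+\tau)$ by Lemma \ref{lem:phase}(iii), (\ref{eqn:sine}) follows.
\end{proof}

\begin{lemma}
\label{lem:hard}
(A Nearly Least Favorable Direction) Fix $\delta\in(0,1)$. For large $N$ there are odd real polynomials $P_N$ of degree at most $N-5$, with $P_N'(0)>0$ and
\begin{equation}
\label{eqn:Pbound}
|P_N(t)|\le C(1+|t|)^{-4}e^{U(t)},
\end{equation}
that have the following property. Let $\mu_N$ be any laws on $[-b_0,b_0]$, and let $\phi_N$ be characteristic functions of symmetric laws on $[-b_0,b_0]$. Put
\begin{equation}
D_N(y):=\frac1{2\pi}\int P_N(t)\phi_N(t)W(t)\sin(ty)\,dt,\qquad \mathcal I_N:=\int\frac{D_N^2}{\mu_N*p}.
\end{equation}
Then $\mathcal I_N\to\infty$, and $P_N'(0)^2/\mathcal I_N\ge(1-\delta)V(N)$ for large $N$.
\end{lemma}
\begin{proof}
We first choose the limiting shape of $D_N$. The ratio
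\[
\mathcal Q(H):=\frac{\big(\int yH(y)dy\big)^2}{\int H(y)^2|y|^{1+\alpha}dy}
\]
is continuous on the nonzero elements of $L^2([-1,1],|y|^{1+\alpha}dy)$, because $\alpha<2$. It equals $2/(2-\alpha)$ at $H=\sgn(y)|y|^{-\alpha}$.

Fix a smooth even probability density $\chi$ supported in $[-1,1]$, so that $\hat\chi>0$ on $[-1,1]$. Consider $H=F\hat\chi$, where $F$ vanishes outside $[-1,1]$ and, inside, is $(1+\cos\pi y)^2$ times a finite combination of the functions $\sin(j\pi y)$. By Fej\'er's theorem, such $H$ uniformly approximate every odd continuous function with compact support in $(-1,1)$. We can therefore fix one with $\int yH>0$ and $\mathcal Q(H)>2(1-\delta)/(2-\alpha)$.

Next we build the polynomials. Write $F(y)=\sum_{j\le L}\beta_j\sin(j\pi y)$ on $[-1,1]$. Then
\[
f(\tau):=\int F(y)\sin(\tau y)dy=\sin\tau\sum_{j\le L}\frac{2(-1)^jj\pi\beta_j}{\tau^2-j^2\pi^2}.
\]
Since $F$ vanishes to fifth order at $\pm1$, integration by parts gives $f(\tau)=O(|\tau|^{-6})$. The rational factor is thus $O(|\tau|^{-6})$ as well. By the product formula for the sine, $f(\tau)=Q(\tau)\prod_{j>L}(1-\tau^2/(j\pi)^2)$ for an odd polynomial $Q$ of degree at most $2L-5$. Define
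\[
Q_N(\tau):=Q(\tau)\prod_{L<j\le N/2}(1-\tau^2/\tau_j^2),\qquad \tilde P_N:=Q_N*\chi,\qquad P_N(t):=\tilde P_N(Rt).
\]
These are odd polynomials of degree at most $N-5$. By Lemma \ref{lem:sine}, $Q_N\to f$ locally uniformly. Moreover, $|Q_N(\tau)|\le C(1+|\tau|)^{-4}e^{U(\tau/R)}$. For $|\tau|\le2\pi L$ this follows from the convergence, and for larger $|\tau|$ it follows from (\ref{eqn:sine}) after dividing out the first $L$ factors.

The function $\tau\mapsto U(\tau/R)$ is $C$-Lipschitz. Placing derivatives on $\chi$, we obtain
\begin{equation}
\label{eqn:deriv}
|\tilde P_N^{(j)}(\tau)|\le C(1+|\tau|)^{-4}e^{U(\tau/R)}\le\frac{C(1+|\tau|)^{-4}}{W(\tau/R)},\qquad j=0,1,2.
\end{equation}
This implies (\ref{eqn:Pbound}). Also, $\tilde P_N$ and its derivative converge locally uniformly to $(f*\chi)(\tau)=\int H(y)\sin(\tau y)dy$ and its derivative. In particular,
\begin{equation}
\label{eqn:slope}
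P_N'(0)\sim R\int yH(y)dy .
\end{equation}

It remains to evaluate $\mathcal I_N$. Let $f_N(\tau)=\tilde P_N(\tau)\phi_N(\tau/R)W(\tau/R)$, so that $RD_N(Ry)=\frac1{2\pi}\int f_N(\tau)\sin(\tau y)d\tau$. We have $|f_N|\le C(1+|\tau|)^{-4}$ and $f_N\to f*\chi$ pointwise. Fourier inversion gives $RD_N(Ry)\to H(y)$.

Since $\tilde P_N(0)=0$, the derivative $f_N'$ is continuous at the origin, even when $\alpha=1$. From (\ref{eqn:deriv}) and $|\phi_N^{(j)}|\le b_0^j$, the function $f_N'$ vanishes at infinity, and for $\tau\ne0$,
\[
|f_N''(\tau)|\le C(1+|\tau|)^{-4}\big(1+\tau^2+(\alpha-1)|\tau|^{\alpha-2}\big).
\]
This bound is integrable, so two integrations by parts give $|RD_N(Ry)|\le C(1+|y|)^{-2}$. By (\ref{eqn:scaled}),
\begin{equation}
\label{eqn:info}
R^{-\alpha}\mathcal I_N=\int\frac{(RD_N(Ry))^2}{R^{1+\alpha}(\mu_N*p)(Ry)}dy\ \longrightarrow\ \frac1{c_\alpha}\int H(y)^2|y|^{1+\alpha}dy,
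\end{equation}
where the integrand is dominated by the integrable function $C(1+|y|)^{\alpha-3}$. Equations (\ref{eqn:slope}) and (\ref{eqn:info}) give $\mathcal I_N\to\infty$ and $P_N'(0)^2/\mathcal I_N\sim c_\alpha\mathcal Q(H)R^{2-\alpha}$. The choice of $H$ finishes the proof.
\end{proof}

\section{Expected Error of the Optimal Aggregator}
\label{sec:error}
The two constructions first determine the growth of the Bhattacharyya bounds.

\begin{theorem}
\label{thm:growth}
(Growth of the Bhattacharyya Bounds) For fixed $\alpha\in[1,2)$, we have $B_k\sim V(k)$ as $k\to\infty$ through odd integers.
\end{theorem}
\begin{proof}
Let $N$ be the least multiple of $4$ above $k$, so that $V(N)\sim V(k)$. By Lemma \ref{lem:bias}, $(G_N*p)(x)=x+O(|x|^N)$ as $x\to0$. Hence $G_N$ and $g_1$ have the same inner products in $L^2(p)$ with $\psi_1,\psi_3,\dots,\psi_k$, and $g_1$ is the orthogonal projection of $G_N$ onto their span. Lemma \ref{lem:var} gives $B_k\le\int G_N^2p\le(1+\delta+o(1))V(k)$.

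Conversely, apply Lemma \ref{lem:hard} with $\phi_N=1$ and $\mu_N$ the point mass at $0$. Then $D_N$ is a combination of the $\psi_jp$ with odd $j\le k$, and the coefficient of $\psi_1p=-p'$ is $P_N'(0)$. By Cauchy--Schwarz, $P_N'(0)^2=(\int g_1D_N)^2\le B_k\mathcal I_N$. Thus $B_k\ge(1-\delta)V(N)$ for large $k$. Let $\delta\to0$.
\end{proof}

The order that matters for $n$ clients is
\begin{equation}
\label{eqn:d}
d:=\frac{\ln n}{2\Lambda},\qquad \Lambda:=\ln\Big(e+\frac1b\Big)+\Big(1-\frac1\alpha\Big)\ln\ln n .
\end{equation}
For bounded budgets, $d\to\infty$ exactly when $\varepsilon=n^{-o(1)}$.

\begin{theorem}
\label{thm:slow}
(Error at Fixed or Slowly Decreasing Budgets) Fix $\alpha\in[1,2)$. Suppose that $\varepsilon$ is bounded and $\varepsilon=n^{-o(1)}$. Then, as $n\to\infty$,
\begin{equation}
E_2\sim\frac{\gamma^2V(d)}{n},\qquad E_1\sim\gamma\sqrt{\frac{2V(d)}{\pi n}} .
\end{equation}
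Debiased truncation, with suitable $N$ and $\delta$, attains both up to a factor arbitrarily close to $1$.
\end{theorem}
\begin{proof}
Fix $\delta\in(0,1)$. We will take $N\sim\zeta d$ for a constant $\zeta>0$. If $\alpha=1$, then $V(N)\sim V(d)$ for every $\zeta$. If $\alpha>1$, then $V(N)/V(d)$ tends to a limit between $1$ and $\zeta$. In that case $\Lambda\to\infty$ and
\begin{equation}
\label{eqn:degree}
\ln\frac{N}{ab}=\Lambda-\Big(1-\frac1\alpha\Big)\ln\Lambda+O(1)\sim\Lambda .
\end{equation}

For the upper bound with $\alpha>1$, take $\zeta=1+\delta$. By (\ref{eqn:degree}), the bound (\ref{eqn:bias}) is at most $n^{-(1+\delta)/2+o(1)}$ on $[-b,b]$. For $\alpha=1$, take $\zeta=2/c$ with $c$ from Lemma \ref{lem:bias}, so that the bound is $e^{-cN\Lambda}=n^{-1+o(1)}$. Both bounds only improve when $N$ is replaced by $N'$. The aggregator therefore has bias $o(n^{-1/2})$ on every dataset.

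By Lemma \ref{lem:var}, each $G_N(Z_i)$ has variance $(w_\delta+o(1))V(N)$, since its mean is bounded and $V(N)\to\infty$. Its third absolute moment is at most a power of $\ln n$. Along every sequence of datasets, Lyapunov's theorem shows that the standardized error converges in law to $\mathcal N(0,1)$. Its second moment tends to $1$, so its first absolute moment tends to $m_1$. Hence
\[
E_q\le(m_q+o(1))\big((1+\delta)^2V(d)/n\big)^{q/2}.
\]

For the lower bound, let $\phi_N(t)=\big(\sin(bt/N)/(bt/N)\big)^N$. This is the characteristic function of the average of $N$ independent uniform variables on $[-b,b]$, whose density is $C^{N-2}$. The function
\[
\sigma(x):=\frac1{2\pi}\int P_N(t)\phi_N(t)\sin(tx)\,dt
\]
is a combination of odd derivatives of that density. It is therefore odd and supported in $[-b,b]$. Since $\hat\sigma=iP_N\phi_N$, we have $\int x\sigma(x)dx=P_N'(0)$ and $\sigma*p=D_N$. Using (\ref{eqn:Pbound}), Lemma \ref{lem:phase}(i) and $|\phi_N(t)|\le\min\{1,N/(b|t|)\}^N$, we get
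\begin{equation}
\|\sigma\|_1\le\frac b\pi\int|P_N\phi_N|\le C\Big(6\max\Big\{1,\frac N{ab}\Big\}\Big)^N .
\end{equation}
For $\alpha>1$, take $\zeta=1-\delta$. By (\ref{eqn:degree}), the right side is $n^{(1-\delta)/2+o(1)}$. For $\alpha=1$, it is at most $Ce^{3N\Lambda}$, which is $n^{1/4+o(1)}$ for $\zeta=1/6$. In both cases $\|\sigma\|_1=o(\sqrt n)$.

Let $\mu=\mu_N=|\sigma|/\|\sigma\|_1$, and put $\sigma_1=\sigma/\sqrt{\mathcal I_N}$ and $v=P_N'(0)^2/\mathcal I_N$. The law $\mu$ has mean zero. Lemma \ref{lem:hard} gives $|\sigma_1|=o(\sqrt n)\,\mu$ and $v\ge(1-\delta)V(N)\to\infty$. Lemma \ref{lem:lan} therefore applies, with $I=1$, to every compactly supported prior. Taking the supremum over these priors gives
\[
E_q\ge(m_q-o(1))\big((1-\delta)^2V(d)/n\big)^{q/2}.
\]
Letting $\delta\to0$ in both bounds proves the theorem.
\end{proof}

For fixed $\varepsilon$, substituting (\ref{eqn:d}) into (\ref{eqn:RV}) gives (\ref{eqn:headline}) with
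\begin{equation}
\label{eqn:M}
M_\alpha=\frac{2c_\alpha}{2-\alpha}\Big(\frac{\alpha\,\kappa^{-1/\alpha}}{\alpha-1}\Big)^{2-\alpha}\Big(\frac{\alpha}{2(\alpha-1)}\Big)^{(\alpha-1)(2-\alpha)/\alpha}.
\end{equation}
The exponent in (\ref{eqn:headline}) is largest at $\alpha=\sqrt2$. As $\alpha\to2$, it vanishes and $M_\alpha\to2$, the variance of the limiting Gaussian.

We now remove the condition $\varepsilon=n^{-o(1)}$. When $d$ stays bounded, only finitely many moments of the data matter, and the highest of them is constrained by the length of the interval. The pairing of best polynomial approximation with moment-matched priors in the proof follows \cite{lepski99,cai11}.

\begin{theorem}
\label{thm:all}
(Error at Every Bounded Budget) Fix $\alpha\in[1,2)$ and $\varepsilon_0<\infty$. Let $k$ be the odd integer with $k-1\le d<k+1$. As $n\to\infty$, uniformly over $0<\varepsilon\le\varepsilon_0$,
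\begin{equation}
\label{eqn:all}
E_2\sim\frac{\gamma^2}{n}\Big[B_{k-2}+(B_k-B_{k-2})\,\rho\Big(2^{1-k}b^k\sqrt{n/A_k}\Big)\Big].
\end{equation}
\end{theorem}
\begin{proof}
It suffices to show that every sequence of pairs $(n,b)$ with $n\to\infty$ and $b\le b_0$ has a subsequence along which (\ref{eqn:all}) holds. If $d\to\infty$, the bracket lies between $B_{k-2}$ and $B_k$, and Theorems \ref{thm:growth} and \ref{thm:slow} apply. Otherwise we may assume that $k$ is constant and that
\[
\lambda_n:=2^{1-k}b^k\sqrt n\to\lambda\in[0,\infty].
\]
Then $\ln(1/b)\sim\Lambda=\ln n/(2d)$. Consequently $b\to0$ and $\sqrt n\,b^{k+2}\to0$, and $\sqrt n\,b^{k-2}\to\infty$ if $k\ge3$.

Suppose first that $k=1$ and $\lambda=0$. The right side of (\ref{eqn:all}) is then asymptotic to $b^2$, which the output $0$ achieves. For the two constant datasets $x_i=b$ and $x_i=-b$, each report has $\chi^2$-divergence $O(b^2)$ by Lemma \ref{lem:tails}. The joint laws are thus at total variation distance $o(1)$. Since $(w-b)^2+(w+b)^2\ge2b^2$ for every $w$, we get $E_2\ge(1-o(1))b^2$.

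In the remaining cases the bracket tends to the positive number
\[
B_*:=B_{k-2}+(B_k-B_{k-2})\rho(\lambda/\sqrt{A_k}),
\]
and we show that $nE_2\to B_*$. Let $X$ have law $\mathcal N(h,\Sigma)$, indexed by odd $j\le k$, and put $r_j=\Sigma_{jk}/A_k$. The variables $X_j-r_jX_k$ are independent of $X_k$ and have means $h_j':=h_j-r_jh_k$. By (\ref{eqn:schur}),
\begin{equation}
\label{eqn:split}
h_1=h_1'+r_1h_k,\qquad \mathrm{Var}(X_1-r_1X_k)=B_{k-2},\qquad r_1^2A_k=B_k-B_{k-2}.
\end{equation}

For the upper bound, let $T_k$ be the Chebyshev polynomial, and write $T(x):=2^{1-k}b^kT_k(x/b)=\sum_ju_jx^j$. Here $u_k=1$, and $u_j\to0$ for $j<k$. For a given dataset, put
\[
h_1^*=\sqrt n\,\bar x,\qquad h_k^*=\frac1{\sqrt n}\sum_iT(x_i),\qquad
X_1^*=\frac1{\sqrt n}\sum_ig_1(Z_i),\qquad X_k^*=\frac1{\sqrt n}\sum_i\sum_ju_jg_j(Z_i).
\]
Then $|h_k^*|\le\lambda_n$. By (\ref{eqn:dual}), the pair $(X_1^*-h_1^*,X_k^*-h_k^*)$ has mean $O(\sqrt n\,b^{k+2})=o(1)$. The $g_j$ are bounded and $b\to0$. Along any sequence of datasets, the pair therefore has bounded fourth moments and converges in law to $(X_1-h_1,X_k-h_k)$.

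If $\lambda=\infty$, output $X_1^*/\sqrt n$, whose normalized risk tends to $B_k=B_*$. Otherwise let $\hat h$ be the bounded continuous minimax estimator of a mean in $[-\lambda,\lambda]$ from a Gaussian observation of variance $A_k$, and output
\[
n^{-1/2}\big(X_1^*-r_1X_k^*+r_1\hat h(X_k^*)\big).
\]
Along any subsequence of datasets on which $h_k^*$ converges, its limit lies in $[-\lambda,\lambda]$. By (\ref{eqn:split}), $n$ times the risk then converges to at most $B_*$. Thus $\limsup nE_2\le B_*$.

For the lower bound, consider the $k+1$ nodes $b\cos(i\pi/k)$, $0\le i\le k$. For odd $j\le k$, let $\sigma_j$ be the unique signed measure on these nodes whose $j$th moment is $1$ and whose other moments of orders $0,\dots,k$ vanish. Its weights are fixed numbers times $b^{-j}$. The measure $\sigma_k$ is the divided difference, so its weights are nonzero and have the signs $(-1)^i$. Integrating $T$ against it shows that its total variation is $2^{k-1}b^{-k}$. Hence $\mu:=2^{1-k}b^k|\sigma_k|$ is a symmetric probability measure, and
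\begin{equation}
\label{eqn:positive}
n^{-1/2}|\sigma_k|=\mu/\lambda_n,\qquad n^{-1/2}|\sigma_j|\le o(1)\,\mu\quad(j<k).
\end{equation}
Taylor's theorem and Lemma \ref{lem:tails} give $\sigma_j*p=(\psi_j+O(b))p$ and $\mu*p=(1+O(b))p$, uniformly on $\R$.

Take a compactly supported prior under which $(h_j')_{j<k}$ and $h_k$ are independent. Require that the support of $h_k$ lie in $(-\lambda,\lambda)$, or that $h_k=0$ if $\lambda=0$. By (\ref{eqn:positive}), Lemma \ref{lem:lan} applies with $v=1$ and $I=\Sigma^{-1}$. In the Gaussian problem, $h_1'$ and $h_k$ are independent under the posterior, so the Bayes risks for $h_1'$ and $r_1h_k$ add. By (\ref{eqn:split}) and the facts in Section \ref{sec:background}, the supremum of this sum over such priors is $B_*$. Thus $\liminf nE_2\ge B_*$.
\end{proof}

In particular, if $\varepsilon=n^{-\beta}$ and $j<1/(2\beta)<j+2$ for an odd integer $j\ge1$, then $E_2\sim B_j\gamma^2/n$. The constant can change only at $\beta=\frac12,\frac16,\frac1{10},\dots$, and (\ref{eqn:all}) describes each change.

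We compare this with the Laplace mechanism \cite{dwork06}, whose averaged reports have mean squared error $2\Delta^2/(n\varepsilon^2)$. For Cauchy noise, maximizing the density ratio gives $b=\sinh(\varepsilon/2)$. Direct integration gives $I_{11}=\frac12$, $I_{13}=-\frac18$ and $I_{33}=\frac3{16}$, so $B_1=2$ and $B_3=\frac{12}5$. Therefore
\begin{equation}
E_2\sim\begin{cases}
2\Delta^2/(n\varepsilon^2),&\varepsilon=n^{-\beta},\ \frac16<\beta<\frac12,\\[1mm]
\frac{12}5\Delta^2/(n\varepsilon^2),&\varepsilon=n^{-\beta},\ \frac1{10}<\beta<\frac16,\\[1mm]
\Delta^2\ln\ln n\,/\,\big(\pi^2n\sinh^2(\varepsilon/2)\big),&\varepsilon\text{ fixed}.
\end{cases}
\end{equation}
Optimally aggregated Cauchy reports thus match averaged Laplace reports in the first range, although their plain average does not improve with $n$.

\begin{remark}
The lower bounds concern Definition \ref{def:mech}, in which noise is added to the value itself and every value in the interval may occur. They do not cover protocols that first re-encode the value, for instance by rounding it at random to an endpoint. The results are also asymptotic. Since (\ref{eqn:headline}) involves iterated logarithms, we do not claim that it is numerically accurate for moderate $n$.
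\end{remark}

\section{CONCLUSION}
\label{sec:conclusion}
For fixed $\alpha\in[1,2)$, bounded values and bounded budgets, Theorem \ref{thm:all} gives the best asymptotic mean squared error that any server can obtain for the average from SaS reports. At a fixed budget, transforming each report before summation removes the polynomial loss of plain averaging. What remains is the slowly growing factor in (\ref{eqn:headline}), whose constant no aggregator can reduce. We leave open the exact error when the budget grows with $n$, and when $\alpha$ tends to $2$ as $n$ grows.

\end{document}
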